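# Irrational Payoffs and the Cost of an Unknown Initial Assessment for Fictitious Play in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Mu studied the identification of the initial assessment of a Fictitious Play machine in 2×2 games, and suggested that irrational payoffs give the machine an advantage. We ask when ignorance of this assessment costs the human player a utility proportional to the horizon $T$. For games in which the human can steer the machine's scores in every direction, the answer depends on the groups generated by the machine's payoff columns on subsets of its actions. If each group is discrete or dense, the worst-case regret over bounded tie-free assessments is $o(T)$. If one group is neither, we can append human actions that leave all the groups unchanged, and choose the human's payoffs, so that this regret is linear. We also give a 3×7 game with a single non-integer payoff $\alpha$. Its worst-case regret is bounded for every rational $\alpha$ and linear for every irrational $\alpha$. Under a uniform prior, its regret has upper growth exponent $1-1/(\mu-1)$, where $\mu$ is the irrationality exponent of the irrational number $\alpha$.

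**Keywords:** Repeated games · Algorithm identification · Fictitious Play · Regret · Diophantine approximation

## 1 Introduction

This paper concerns a human player who faces a machine running Fictitious Play (FP) [1]. The human knows the game and the algorithm, but not the machine's initial assessment. We study how much utility this missing parameter can cost.

Dong and Mu solved the 2×2 problem under complete information [2], and then considered an unknown assessment [3]. They proved that the human's prediction mistakes stop when the machine's payoff ratio is rational. From an example in which the mistakes persist, they suggested that irrational parameters benefit the algorithm. Infinitely many mistakes may be very rare, however, so it remains to decide whether irrationality can affect the averaged utility at all.

Optimization against a known learning algorithm is studied in [4,5]. Two works on unknown opponents are closer to ours. Blum and Dutz [6] treat a class of unknown symmetric zero-sum games with payoffs in $\{-1,0,1\}$. For a fixed game, they beat Follow-the-Leader in all but $O(\log T)$ rounds. Ahmadi, Blum, Chakarov and Dutz [7] obtain half of the optimal utility, up to sublinear regret, against an unknown member of a finite family of finite-memory learners. They also use prime payoffs to build a known game in which a prize requires an exact cancellation of scores [7, Proposition 5]. These results do not address a hidden real assessment or the effect of irrational payoffs.

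We assume that the human can steer the machine's scores in every direction, and that the assessment is bounded and never produces ties. We find that linear regret requires *partial* irrationality: on some set of machine actions, the payoff columns must generate a group that is neither discrete nor dense. This is impossible with two machine actions, so the effect is invisible in the setting of [3]. Conversely, every partially irrational matrix gives linear regret after we append suitable integer combinations of its columns and choose the human's payoffs. Thus we determine exactly which payoff groups support linear regret.

The loss is not caused by frequent mispredictions. For each horizon, our lower bound uses only two candidate assessments, so the human need mispredict at most once. The difficulty is that a large investment must be made before the two can be told apart.

Section 2 formulates the problem. Section 3 proves the upper bound, the converse, and the rates for an explicit game. Section 4 concludes.

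## 2 Problem Formulation

The machine has a set $\mathcal A$ of $m\ge2$ actions, and the human has $n$ actions. Their utilities are given by $m\times n$ matrices $Q$ and $W$, respectively. The machine starts with an assessment $\kappa_0\in\mathbb R_{\ge0}^n$ and adds 1 to coordinate $j$ whenever the human plays $j$. At time $t$ it plays the action with the largest coordinate in the score vector $Q\kappa_t$.

Only differences of scores matter. We therefore work in $E=\mathbb R^{\mathcal A}/\mathbb R\mathbf 1$, with norm $\|x\|=\max_i x_i-\min_i x_i$. Let $v_1,\dots,v_n\in E$ be the columns of $Q$. The *state* at time $t$ is
$$K+X_t,\qquad K=Q\kappa_0,$$
where $X_t$ is the sum of the columns played before time $t$. Sums of columns may contain repetitions.

Throughout, $Q$ is **steerable**: every vector of $E$ is a nonnegative combination of the columns. For 2×2 games this is, up to relabeling, the assumption $\Delta_1,\Delta_2>0$ of [3]. It implies that every $K\in E$ comes from an assessment.

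Let $G\subset E$ be the additive group generated by the columns. We call $K$ **tie-free** if no point of $K+G$ has two equal coordinates. Almost every $K$ is tie-free. Let $\mathcal K_r$ be the set of tie-free $K$ with $\|K\|\le r$. None of our results depends on a tie-breaking rule.

The human knows $Q,W,r,T$, observes the machine's action after each round, and may randomize. Let $V_T(K)$ be the largest total utility of a sequence of $T$ actions played from $K$. The regret $\operatorname{Reg}_T(\sigma,K)$ of a strategy $\sigma$ is $V_T(K)$ minus its expected total utility. The worst-case regret and the Bayesian regret are
$$R_T=\inf_\sigma\sup_{K\in\mathcal K_r}\operatorname{Reg}_T(\sigma,K),\qquad B_T=\inf_\sigma\mathbb E_K\operatorname{Reg}_T(\sigma,K),$$
where in $B_T$ the parameter $K$ has a fixed Borel distribution on $\mathcal K_r$.

For nonempty $I\subset\mathcal A$, let $\pi_I:E\to\mathbb R^I/\mathbb R\mathbf 1$ be the restriction map, and put $G_I=\pi_I(G)$.

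**Definition 1.** The matrix $Q$ is **partially irrational** if some $G_I$ is neither discrete nor dense in $\mathbb R^I/\mathbb R\mathbf 1$.

Let $U_I$ be the largest linear subspace in the closure $\overline{G_I}$. We use two classical facts [8, Ch. VII, §1]. The quotient $\overline{G_I}/U_I$ is discrete, and $U_I$ is the common kernel of the linear forms that take integer values on $G_I$. In particular, $G_I$ is discrete exactly when $U_I=0$.

## 3 The Cost of the Unknown Assessment

### 3.1 An Algorithm with Sublinear Regret

We first describe what steering and probing can achieve.

**Lemma 1.** *For all $\rho,\theta>0$ there is $D$ such that every $h\in\overline G$ with $\|h\|\le\rho$ is at distance less than $\theta$ from a sum of at most $D$ columns. Moreover, for every $I$, the group $G$ contains points arbitrarily close to $\lambda\mathbf 1_I$ with $\lambda$ arbitrarily large.*

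*Proof.* Steerability gives $\sum_jp_jv_j=0$ with all $p_j>0$. By Dirichlet's simultaneous approximation theorem, there are large $t$ for which all $tp_j$ are arbitrarily close to positive integers $n_j$. Then $\sum_jn_jv_j-v_i$ is a sum of columns close to $-v_i$. Hence sums of columns are dense in $\overline G$, and compactness gives $D$. For the last claim, write $\mathbf 1_I$ in a basis consisting of columns and apply Dirichlet's theorem to its coordinates. ∎

By Lemma 1, we can fix an infinite *probing sequence* of actions whose partial sums $X_t$ are dense in $\overline G$.

**Lemma 2.** *For all $\rho,\theta>0$ there is $t_1$ with the following property. If $K,K'\in\mathcal K_r$ give the same responses to the first $t_1$ probes, then for every $g\in G$:*

*(i) if $G_I$ is discrete and $\|\pi_I(K+g)\|\le\rho$, then the best action within $I$ is the same at $K+g$ and $K'+g$;*

*(ii) if action $i$ leads action $k$ by at least $\theta$ at $K+g$, then $i$ leads $k$ at $K'+g$.*

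*Proof.* We may assume $\rho\ge2r$ and $\theta\le1$. Call $t$ an $I$-time if the coordinates of $X_t$ in $I$ exceed all the others by more than $r$. At such a time the machine plays in $I$, whatever its assessment. By Lemma 1, every $h\in G_I$ is approximated arbitrarily well by $\pi_IX_t$ at $I$-times.

If $G_I$ is discrete, a close enough approximation is exact. Taking $t_1$ large enough to cover the finitely many $h$ with $\|h\|\le\rho+r$ proves (i).

Statement (ii) is clear if the lead exceeds $2r$. Otherwise put $I=\{i,k\}$. If $G_I$ is discrete, use (i). If not, it is dense in the line. Take $t_1$ so large that the values $(X_t)_i-(X_t)_k$ at $I$-times before $t_1$ meet every open subinterval of $[-r,r+1]$ of length $\theta$. At one such time, $i$ leads $k$ under $K$ by an amount in $(0,\theta)$. The machine then plays $i$ under both assessments. Since $g_i-g_k>(X_t)_i-(X_t)_k$, statement (ii) follows. ∎

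**Algorithm 1.** Probe, then plan for the worst case (parameter $t_0\le T$).

1. Play the first $t_0$ probes and record the responses.
2. Let $\mathcal C$ be the set of all $K'\in\mathcal K_r$ that give these responses.
3. Play a sequence of $T-t_0$ actions whose least total utility over $\mathcal C$ is largest.

**Theorem 1.** *Let $Q$ be steerable, and let $W$ and $r>0$ be arbitrary.*

*(a) If $Q$ is not partially irrational, then $R_T=o(T)$.*

*(b) Whether or not $Q$ is partially irrational, $B_T=o(T)$ for every fixed prior on $\mathcal K_r$.*

*Proof.* Fix $\delta>0$ and $K\in\mathcal K_r$. We will modify an optimal play for $K$ so that it works for every assessment in $\mathcal C$.

**Step 1: From a scale $\varepsilon\in(0,1]$ we construct a smaller scale $\varepsilon'$.** A *pattern* is a pair $(I,F)$, where $F$ is a set of ordered pairs of distinct elements of $I$. If $G_I$ is discrete, assign the shift $g=0$ to the pattern.

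If $G_I$ is not discrete, call the pattern *feasible* when some $s\in U_I$ has $s_i>s_k$ for all $(i,k)\in F$. By scaling and approximating $s$, assign to each feasible pattern a shift $g\in G$ with
$$\|\pi_Ig\|<\varepsilon/4,\qquad g_i>g_k\quad\text{for }(i,k)\in F. \tag{1}$$
For an infeasible pattern, Gordan's theorem of the alternative gives weights $\lambda_{ik}\ge0$ on $F$, with sum 1, such that $\psi(x)=\sum\lambda_{ik}(x_i-x_k)$ vanishes on $U_I$. Fix such weights.

Choose $\theta\in(0,\varepsilon/4)$ so that all the differences $g_i-g_k$ in (1) are at least $2\theta$, and every nonzero element of every discrete $G_I$ has norm greater than $\theta$. By Lemma 1 there is $D\ge1$ such that at most $D$ columns take any point of $G$ within $\theta$ of one shift to a point within $\theta$ of any other. Put $L=\lceil D/\delta\rceil$.

For each infeasible pattern, consider the numbers
$$\sum_{(i,k)\in F}\lambda_{ik}\big(x^{ik}_i-x^{ik}_k\big), \tag{2}$$
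where $x\in K+G$, $\|\pi_Ix\|\le1/\varepsilon$, and each $x^{ik}-x$ is a sum of at most $L$ columns. The points $\pi_Ix$ lie in finitely many cosets of $U_I$, so $\psi(x)$ takes finitely many values. Hence there are only finitely many numbers (2). Choose $\varepsilon'\in(0,\varepsilon)$ below all the positive ones, and so small that
$$1/\varepsilon'>1/\varepsilon+L\max_j\|v_j\|+\max_{\text{shifts }g}\|g\|+1. \tag{3}$$
If $G_I$ is dense, then $\psi=0$. Thus, when $Q$ is not partially irrational, all these choices can be made independently of $K$.

**Step 2: We select a scale that the optimal play rarely uses.** Put $\varepsilon_0=1$ and $\varepsilon_{l+1}=\varepsilon_l'$ for $0\le l<\lceil m/\delta\rceil$. Fix an optimal play of $T$ rounds from $K$. The *gap* of an action is the amount by which its score trails the largest score. The sets
$$[\varepsilon_{l+1},\varepsilon_l)\cup(1/\varepsilon_l,1/\varepsilon_{l+1}]$$
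are disjoint, and each round has $m$ gaps. So for some $l$, at most $\delta T$ rounds have a gap in the $l$-th set. Call the other rounds *good*, and use the constants of Step 1 for $\varepsilon=\varepsilon_l$.

Cut the play into blocks of $L$ rounds, the last possibly shorter. In a block containing a good round, let $I$ be the set of actions with gap at most $1/\varepsilon$ in that round. By (3), this set is the same for all good rounds of the block. Let $F$ consist of the pairs $(i,k)$ such that, in some good round of the block, $i$ is played and $k\ne i$ has gap less than $\varepsilon'$.

This pattern has a shift. Otherwise it is infeasible, and we may take $x$ to be the first good state of the block and $x^{ik}$ a state witnessing $(i,k)\in F$. Since $K$ is tie-free, the number (2) then lies in $(0,\varepsilon')$, a contradiction.

**Step 3: We imitate the optimal play.** Let $t_0$ be large enough for Lemma 2 at each of the finitely many scales, with $\rho=1/\varepsilon_l$ and the corresponding $\theta$.

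After the probes, use at most $D_0$ actions to bring the sum of the played columns within $\theta$ of 0. Here $D_0$ can be chosen independently of $T$. Then copy the optimal sequence. Before each block containing a good round, insert at most $D$ actions so that the offset $y$ from the optimal trajectory is within $\theta$ of the shift of that block.

Consider a good round in which the machine originally played $i$. Under $K$, after the offset is added:

- action $i$ leads every $k\notin I$ by at least $\theta$, by (3);
- if $G_I$ is discrete, then $\pi_Iy=0$;
- if $G_I$ is not discrete, then $i$ leads every other $k\in I$ by at least $\theta$. Indeed, either $(i,k)\in F$ and $y_i-y_k\ge\theta$, or the original gap was at least $\varepsilon$, while $\|\pi_Iy\|<\varepsilon/2$.

By Lemma 2, the machine plays $i$ under every $K'\in\mathcal C$.

Stop the new play at time $T$. It reproduces all but at most $2\delta T+t_0+D_0+D$ of the action pairs of the optimal play, for every $K'\in\mathcal C$. By its choice of sequence, Algorithm 1 therefore satisfies
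$$\operatorname{Reg}_T\le(\max W-\min W)(2\delta T+t_0+D_0+D).$$

If $Q$ is not partially irrational, the constants are independent of $K$, which proves (a). In general, for each $K$, the quantity $\limsup_T\operatorname{Reg}_T/T$ tends to 0 as $t_0\to\infty$. Since $\operatorname{Reg}_T/T$ is uniformly bounded, Fatou's lemma and dominated convergence give (b). ∎

**Remark 1.** Every subgroup of $\mathbb R$ is discrete or dense. So part (a) covers all steerable games with two machine actions, including the irrational example of [3]. It also covers every steerable rational $Q$.

### 3.2 Linear Regret for Partially Irrational Payoffs

**Theorem 2.** *Let $Q$ be steerable and partially irrational. One can append finitely many columns, each an integer combination of the original columns, and choose $W$ and $r$, so that $R_T\ge cT$ for some $c>0$ and all large $T$.*

The appended columns change none of the groups $G_I$. Theorems 1 and 2 therefore show that $G$ is the group of some steerable game with linear worst-case regret if and only if some $G_I$ is neither discrete nor dense.

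We first build a game in which sustained profit is possible only from a small box of states. Let $I=\{0,\dots,d\}\subset\mathcal A$ with $d\ge2$, and write $z_k(x)=x_k-x_0$ for $1\le k\le d$. Take $u_1,\dots,u_d\in G$ and put
$$\ell=2d+3,\qquad\eta_k=z_k(u_k),\qquad\Gamma=\max\Big\{\eta_1,\ \max_{k\ge2,\ j\ge1}|z_j(u_k)|\Big\}.$$
Assume that
$$\eta_k>0,\qquad z_j(u_k)\le-\ell\eta_j\ \ (j\ne k),\qquad z_j(u_1)\le-(4\ell+5)\Gamma\ \ (j\ge2). \tag{4}$$

Set $u_0=u_{d+1}=0$. Suppose that the human's actions include $a_0,\dots,a_d$, where $a_k$ has column $u_{k+1}-u_k$, and an *idle* action with column 0. Define $W$ as follows:

- the idle action always pays 0;
- $a_1$ pays $d+1$ against machine action 1;
- for $k\ne1$, $a_k$ pays $-1$ against machine action $k$;
- every other pair pays $-M$.

Let
$$P=\{x:-\eta_k<z_k(x)<0\text{ for }1\le k\le d\}.$$
From a state in $P$ at which the actions outside $I$ are far behind, the sequence $a_0,\dots,a_d$ receives the responses $0,\dots,d$. It earns 1 and returns to its starting state.

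**Lemma 3.** *For $M$ large enough, depending only on the columns, and for each $r$, there is $C$ with the following property. A play from $\mathcal K_r$ with $N$ non-idle rounds earns at most $C+N/(d+1)$. If it never visits $P$, it earns at most $C-N/2$.*

*Proof.* Delete the idle rounds. The rounds paying $-M$, say $f$ in number, split the others into at most $f+1$ *runs*. Within a run, machine action $k$ is always met by $a_k$. Call such a round with $k=1$ a *prize*. Divide each run into its maximal initial streak of prizes and its *remainder*.

We claim that in a remainder, before any visit to $P$, consecutive prizes are separated by at least $\ell$ rounds, with at most one exception.

Before the machine first plays 0, consider $\gamma=z_1-\max_{j\ge2}z_j$. A prize requires $\gamma>0$. A round with $k\ge2$ starts from $\gamma<0$ and changes $\gamma$ by at most $4\Gamma$. A prize changes each $z_1-z_j$, $j\ge2$, by
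$$z_1(u_2)-\eta_1-z_j(u_2)+z_j(u_1)\le-(4\ell+4)\Gamma.$$
Inductively, every prize in this part starts from $\gamma<4\Gamma$ and leaves $\gamma<-4\ell\Gamma$. This gives the separation.

Now let $x$ be a state at which the machine plays 0, so that all $z_j(x)<0$. At $x+u_k$, the best action within $I$ is $k$ if $z_k(x)>-\eta_k$, and is 0 otherwise. If $x\notin P$, the run therefore proceeds through the responses $0,1,\dots,k-1$ and then returns to response 0 at $x+u_k$, for some $k\le d$. This stretch contains a prize only if $k\ge2$. In that case $z_1(x+u_k)<-\ell\eta_1$, so at least $\ell$ responses 0 precede the next prize. The claim follows, the possible exception being a pair of prizes on opposite sides of the first response 0.

A remainder of length $s$ that avoids $P$ thus has at most $s/(\ell+1)+2$ prizes. Since $\ell+1=2(d+2)$, it earns at most $2(d+2)-s/2$. Once a run enters $P$ it is periodic, and $s$ further rounds earn at most $d+s/(d+1)$.

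It remains to bound the initial streaks. Let $\Delta$ be the largest norm of a column, and put
$$\Phi(x)=\max\Big\{0,\ x_1-\max_{k\in I\setminus\{1\}}x_k\Big\}.$$
A prize lowers every $x_1-x_k$, $k\in I\setminus\{1\}$, by at least $\eta_1$. So a streak of length $p$ lowers $\Phi$ by at least $(p-1)\eta_1$. A nonempty remainder starts with $\Phi=0$ and ends with $\Phi\le\Delta$. A round paying $-M$ raises $\Phi$ by at most $\Delta$. Hence the streaks have total length at most
$$f+1+\big(r+(2f+1)\Delta\big)/\eta_1.$$
Adding the estimates gives both bounds with an extra term $(C_1-M)f$, where $C_1$ depends only on $d,\Delta,\eta_1$. Take $M\ge C_1$. ∎

Fix such an $M$. The next lemma is the standard two-point argument for lower bounds, applied to this game.

**Lemma 4.** *Suppose that $K^+,K^-\in\mathcal K_r$ and $N\ge1$ satisfy:*

*(A) no play of $T$ rounds from $K^-$ visits $P$;*

*(B) the responses at $K^++X$ and $K^-+X$ agree whenever $X$ is a sum of fewer than $N$ columns;*

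*(C) $V_T(K^+)\ge N$.*

*Then every strategy $\sigma$ has $\operatorname{Reg}_T(\sigma,K^+)+\operatorname{Reg}_T(\sigma,K^-)\ge N/2-C$.*

*Proof.* It suffices to treat deterministic strategies. If $\sigma$ uses at least $N$ non-idle rounds against $K^-$, it earns at most $C-N/2$, whereas idling earns 0. Otherwise (B) shows that its play against $K^+$ is identical. It then earns at most $C$ against $K^+$, and (C) applies. ∎

*Proof of Theorem 2.*

**Step 1: We find a quantity that is conserved modulo 1.** Take $I$ minimal such that $G_I$ is neither discrete nor dense. Then $|I|\ge3$. Consider the forms $\varphi(x)=\sum_{k\in I}c_kx_k$, with $\sum c_k=0$, that are integer-valued on $G_I$. They form a nonzero group. Fix one whose support $S$ is the union of all their supports.

At most one index of $I$ lies outside $S$. Otherwise, for $k\in I\setminus S$, the set $J=S\cup\{k\}$ is a proper subset of $I$. The group $G_J$ is not dense, because of $\varphi$. It is not discrete, because $U_I$ contains the line spanned by $\mathbf 1_{\{k\}}$. This contradicts minimality.

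Label $I=\{0,\dots,d\}$ so that the index outside $S$, if there is one, is 0. Then
$$\varphi=\sum_{k=1}^dc_kz_k,\qquad c_1,\dots,c_d\ne0.$$

Each $z_k(G)$ is dense in $\mathbb R$. Suppose instead that one is discrete. Then a nonzero multiple of $z_k$ is integer-valued, so $0\in S$ and $S=I$. If $|I|=3$, then $U_I$ is a line, so $\varphi$ is proportional to $z_k$ and $|S|=2$, a contradiction. If $|I|\ge4$, then each $G_{\{0,k,j\}}$ with $j\in I$ is not dense, and so is discrete by minimality. This forces $U_I=0$, again a contradiction.

**Step 2: We construct the game.** Choose $\eta>0$ with $\eta\sum_{k\ge1}|c_k|<1/2$. For each $k$, take an element of $G$ with $z_k\in(0,\eta)$ and add an element close to $\lambda\mathbf 1_{\{0,k\}}$, as in Lemma 1. This gives $u_k\in G$ with $z_k(u_k)\in(0,\eta)$ and all other $z_j(u_k)$ as negative as we wish. Choosing $u_2,\dots,u_d$ first and $u_1$ last, we obtain (4).

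Append $a_0,\dots,a_d$, the idle action, and the negatives of the original columns $v_1,\dots,v_n$. Use the utility $W$ defined above.

**Step 3: We find a distant target.** Let
$$Z=\Big\{\nu\in\mathbb R^n:\sum_j\nu_j\pi_Iv_j=0\Big\}.$$
There are an index $k$ and a homomorphism $f:z_k(G)\to\mathbb Z$ such that
$$\chi(\nu)=\sum_j\nu_jf(z_k(v_j))$$
does not vanish identically on $Z$. Otherwise every $f\circ z_k$ would extend to a linear form on $\mathbb R^I/\mathbb R\mathbf 1$. The groups $z_k(G)$ are free abelian of finite rank, so finitely many of these integer-valued forms separate the points of $G_I$. This would make $G_I$ discrete.

The vectors $\nu\in Z$ for which $\sum_j\nu_jv_j$ has strictly smaller coordinates outside $I$ than on $I$ form a nonempty open cone in $Z$. Choose $\nu$ in this cone with $\chi(\nu)\ne0$. Scale it so that $|\chi(\nu)|>|f(z_k(v))|$ for every column $v$ of the enlarged game, and put
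$$g_N=\sum_j\lfloor N\nu_j\rfloor v_j.$$
Then $g_N$ is a sum of $O(N)$ columns, $\pi_Ig_N$ is bounded, and the coordinates outside $I$ fall behind linearly in $N$. Moreover,
$$f(z_k(g_N))=N\chi(\nu)+O(1). \tag{5}$$

**Step 4: We choose two assessments.** Let $N=\lfloor c_0T\rfloor$, with $c_0>0$ small and $T$ large. Let $z^*$ be the vertex of $\prod_j[-\eta_j,0]$ that minimizes $\varphi$. Choose $K^0$ with
$$z(K^0+g_N)=z^*+\zeta,$$
where $\zeta_k=0$ and the other $\zeta_j$ are small, nonzero and directed into the box. Take the coordinates of $K^0$ outside $I$ within 1 of its coordinate 0. For almost every choice of these free parameters, the only ties in $K^0+G$ are between actions 0 and $k$. Make such a choice, and put
$$K^\pm=K^0\pm\xi\mathbf 1_{\{k\}},$$
where $\xi$ is small and its sign is such that $K^++g_N\in P$. Excluding countably many $\xi$, both points lie in $\mathcal K_r$, for an $r$ independent of $T$. We check the conditions of Lemma 4.

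For (A), suppose that $K^-+X\in P$, where $X$ is a sum of at most $T$ columns. Put $y=z(K^-+X)$ and $y'=z(K^-+g_N)$. The difference $\varphi(y)-\varphi(y')$ is an integer. It must be zero, because $0<\varphi(y)-\varphi(z^*)<1/2$ and $y'$ is close to $z^*$. Therefore
$$\sum_j|c_j|\,|y_j-z_j^*|=\varphi(y')-\varphi(z^*).$$
As all $c_j$ are nonzero, $y-y'=O(|\zeta|+|\xi|)$. But $y-y'=z(X-g_N)$ belongs to a finite set that does not depend on $\zeta$ or $\xi$. For sufficiently small $\zeta$ and $\xi$ we get $y=y'$. This is impossible, since $y'$ is outside the box.

For (B), a tie at $K^0+X$ would give $z_k(X)=z_k(g_N)-z_k^*$, where $z_k^*\in\{0,-\eta_k\}\subset z_k(G)$. Apply $f$. By (5) and the scaling of $\nu$, this equality is impossible when $N$ is large and $X$ is a sum of fewer than $N$ columns. There are finitely many such $X$, so (B) holds for small $\xi$.

For (C), the informed human reaches $K^++g_N\in P$ in $O(N)$ rounds and then repeats $a_0,\dots,a_d$. Thus $V_T(K^+)\ge T/(d+1)-O(N)\ge N$ if $c_0$ is small.

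Lemma 4 now gives $R_T\ge N/4-C/2$. ∎

### 3.3 A Game with One Irrational Parameter

For $\alpha\in(0,1)$, consider the following game. Each entry lists the machine's utility first.

| | $a_0$ | $a_1$ | $a_2$ | $b$ | $b^+$ | $b^-$ | idle |
|---|---|---|---|---|---|---|---|
| 0 | $0,\,-1$ | $0,\,-M$ | $0,\,-M$ | $\alpha,\,-M$ | $1,\,-M$ | $-1,\,-M$ | $0,\,0$ |
| 1 | $1,\,-M$ | $-8,\,3$ | $7,\,-M$ | $0,\,-M$ | $0,\,-M$ | $0,\,-M$ | $0,\,0$ |
| 2 | $-231,\,-M$ | $232,\,-M$ | $-1,\,-1$ | $0,\,-M$ | $0,\,-M$ | $0,\,-M$ | $0,\,0$ |

The first three columns span $E$ and sum to zero, so the game is steerable. It is an instance of the construction above, with $d=2$, $z(u_1)=(1,-231)$, $z(u_2)=(-7,1)$ and $P=(-1,0)^2$. Fix $r=2$. The proof of Lemma 3 lets us fix $M$ and $C$ independently of $\alpha$. In the coordinates $z$,
$$G=\{(s+8j,\,s):s\in\mathbb Z+\alpha\mathbb Z,\ j\in\mathbb Z\}.$$

For $(y,h)\in(0,1)^2$, let $K(y,h)$ be the state with $z=(-y,\ h-1-y)$. The *uniform prior* draws $(y,h)$ uniformly from the square. For irrational $\alpha$ with continued fraction convergents $p_n/q_n$, the irrationality exponent $\mu\in[2,\infty]$ is given by
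$$\mu-1=\limsup_n\frac{\log q_{n+1}}{\log q_n}.$$

**Theorem 3.** *In this game, the following hold.*

*(a) Let $q$ be the reduced denominator of $\alpha$, with $q=\infty$ for irrational $\alpha$. There are $c,C>0$, independent of $\alpha$ and $T$, such that*
$$c\min(T,q)-C\le R_T\le C\min(T,q).$$

*(b) For irrational $\alpha$ and the uniform prior,*
$$\limsup_{T\to\infty}\frac{\log(1+B_T)}{\log T}=1-\frac1{\mu-1}.$$

*Proof.* Below, $c$ and $C$ denote positive constants that may change from line to line, and $c_0\le1/3$ is a sufficiently small positive constant.

**Step 1: We reduce the game to a rotation.** Start from $K(y,h)$. After any play containing $k$ copies of $b$,
$$z_1\equiv-(y+k\alpha)\pmod 1,\qquad z_1-z_2\equiv1-h\pmod 8.$$
Such a state is in $P$ exactly when $z_1-z_2=1-h$ and $-h<z_1<0$. So a visit to $P$ requires that the fractional part $\{y+k\alpha\}$ lie in $(0,h)$.

Let $\tau$ be the least $k\ge0$ with this property. The informed human reaches $P$ using $\tau$ copies of $b$ and at most $\tau$ copies of $b^-$. Hence
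$$V_T(K(y,h))\ge T/3-C(1+\tau). \tag{6}$$
Also, $K(y^+,h)$ and $K(y^-,h)$ satisfy (B) if, for every $0\le k<N$, the segment between $y^++k\alpha$ and $y^-+k\alpha$ avoids $\mathbb Z\cup(h+\mathbb Z)$. Indeed, the signs of $z_1$, $z_2$ and $z_1-z_2$ then agree.

**Step 2: We prove (a).** For large $T$, put
$$N=\min(\lfloor c_0T\rfloor,q-1),\qquad y^\pm=\{-N\alpha\}\pm\xi,\qquad h=2\xi.$$
Take $\xi>0$ small and such that both assessments are tie-free. For each $k\le T$, the number $(k-N)\alpha$ is either an integer or at a positive distance from the integers. In both cases $\{y^-+k\alpha\}\notin(0,h)$ for small $\xi$, so (A) holds. For $0\le k<N$ it is not an integer, so (B) holds. For $y^+$ we have $\tau\le N$, so (6) gives (C). Lemma 4 proves the lower bound.

The bound $R_T\le CT$ is trivial, so let $q<\infty$. The integer columns generate a lattice, and the negative of each is a sum of at most two of them. Play $b$ a total of $q$ times, inserting $b^-$ to keep the accumulated change in score 0 within $[0,1)$. After each of these steps, make a closed tour of a fixed large ball of the lattice. In $O(q)$ rounds this probes every element of $G$ of norm at most 10 and returns to the initial state.

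For $s\in q^{-1}\mathbb Z$ with $|s|\le2$, the probes $(s,s-8)$ and $(s-8,s)$ reveal the signs of $z_1(K)+s$ and $z_2(K)+s$. The probe $(3,3)$ reveals the sign of $z_1(K)-z_2(K)$. Since $\|K\|\le2$, these signs determine the response everywhere on $K+G$. The human can now follow an optimal sequence until time runs out, with regret $O(q)$.

**Step 3: We prove the upper bound in (b).** The sequence $a_0,a_1,a_2$ restores the state, and it receives the responses $0,1,2$ exactly when the state is in $P$. It therefore serves as a test.

For $k=0,1,\dots$, test the two states obtained from $k$ copies of $b$ and a net number $\lfloor k\alpha\rfloor$ or $\lfloor k\alpha\rfloor+1$ of copies of $b^-$. When a test succeeds, repeat it until the end. Each $k$ takes $O(1)$ rounds, and $V_T\le T/3+C$ by Lemma 3. So the regret is at most $C(1+\min(\tau,T))$.

We use the standard estimate [9]
$$\frac1{2q_nq_{n+1}}<\Big|\alpha-\frac{p_n}{q_n}\Big|<\frac1{q_nq_{n+1}}. \tag{7}$$
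It shows that the points $k\alpha$, $0\le k<q_n$, leave no gap longer than $2/q_n$ on the circle. For $N\ge q_n$, the event $\tau\ge N$ therefore forces $h\le2/q_n$, and so has probability at most $2/q_n$.

If $w>\mu-1$, the largest $q_n\le N$ is at least a constant times $N^{1/w}$. Summing over $N\le T$ gives $B_T=O(T^{1-1/w})$. For $\mu=\infty$, the trivial bound $B_T=O(T)$ suffices.

**Step 4: We prove the lower bound in (b).** Write $q=q_n$, $q'=q_{n+1}$ and $\beta=\alpha-p_n/q_n$. Put $T=\lfloor q'/8\rfloor$ and $N=\lfloor c_0T\rfloor$. Assume that $q'/q$ is large, so that $N\ge q$. By (7), $T|\beta|<1/(8q)$.

Suppose first that $\beta>0$. For
$$\frac1{4q}<h<\frac1{2q},\qquad N|\beta|<s<2N|\beta|,\qquad 1\le j\le q,$$
put $y^+=j/q-s$ and $y^-=y^+-1/(4q)$. Modulo $1/q$, adding $\alpha$ is the same as adding $\beta$.

For $k\le T$, the point $y^-+k\alpha$ lies in a translate of $(-1/(2q),0)$ by a multiple of $1/q$. This translate avoids $[0,h]+\mathbb Z$, which gives (A). For $k<N$, the point $y^++k\alpha$ lies in the same translate, which gives (B). Some $k\in[2N,2N+q)$ satisfies $j+kp_n\equiv0\pmod q$, and for this $k$ we have $\{y^++k\alpha\}=k\beta-s\in(0,h)$. So $\tau\le3N$, and (6) gives (C).

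If $\beta<0$, the reflected argument applies with $y^+=(j-1)/q+h+s$ and $y^-=y^++1/(4q)$.

In either case, the pairs $(y^+,h)$ and $(y^-,h)$ fill two disjoint subsets of the square. These are translates of each other, each of area $N|\beta|/4$, and almost all the corresponding assessments are tie-free. Integrating Lemma 4 and using (7), we obtain
$$B_T\ge\frac{N|\beta|}4\Big(\frac N2-C\Big)\ge c\,\frac{q_{n+1}}{q_n}\qquad\text{at }T=\lfloor q_{n+1}/8\rfloor. \tag{8}$$
If $\mu>2$, apply (8) along a sequence with $\log q_{n+1}/\log q_n\to\mu-1$. If $\mu=2$, the required lower bound is 0 and holds trivially. ∎

**Remark 2.** No rate can be added to Theorem 1(b), even for 3×7 games. Given any function $\phi(T)=o(T)$, choose the partial quotients of $\alpha$ to grow fast enough. Then (8) gives $B_T\ge\phi(T)$ for infinitely many $T$.

**Remark 3.** The hard assessments in Theorem 2 and Theorem 3(a) depend on $T$. Theorem 1(b) shows that this is unavoidable for a linear lower bound.

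## 4 Conclusions and Future Work

For steerable games with bounded tie-free assessments, we have determined which payoff groups allow the hidden assessment of FP to cost the human a linear amount of utility. They are exactly the groups with a restriction that is neither discrete nor dense. Two machine actions never suffice, while three actions and one irrational payoff do.

The example also separates the two criteria. Every irrational parameter gives linear worst-case regret. Under the uniform prior, the regret has a positive growth exponent only when the irrationality exponent exceeds 2.

Two problems remain open. Theorem 2 appends actions and chooses the human's utility, so it does not decide whether a given pair $(Q,W)$ with partially irrational $Q$ has linear regret. Theorem 1(a) gives no rate, and it would be interesting to know whether the regret is polylogarithmic for almost every steerable game.
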